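# Mutual Aiming with the Optimal Worst-Case Order of Accuracy in Fractional Order Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely a conflict-controlled system with the Caputo derivative of an order $\alpha\in(0,1)$ and its guide can be kept together on $[0,T]$ by controls that are constant on the steps of a partition of diameter $\delta$. The standard continuity, Lipschitz, growth and saddle point conditions are assumed. A mutual aiming procedure that uses the histories of the motions is constructed. Apart from terms proportional to the initial deviation and to the modulus of continuity of the dynamics in time, its error is of the order $(\delta\ln(T/\delta))^\alpha$ for $\alpha<1/2$, $\delta^{1/2}\ln(T/\delta)$ for $\alpha=1/2$, and $\delta^{1/2}$ for $\alpha>1/2$. A planar example with uniform partitions shows that no deterministic procedure improves these orders. For $\alpha<1/2$, the exact leading constant is also found. In the same example, the known procedure of aiming at the current deviation has an error of the order $\delta^{\alpha/2}$.

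## Introduction

In control with a guide [13], one forms the control in the given system and the disturbance in an auxiliary copy of it so that the two motions $x(\cdot)$ and $y(\cdot)$ stay close. For systems with the Caputo derivative, this method was justified by Gomoyunov [6, Theorem 5.1]. He proved that the extremal shift in the direction $x(\tau_j)-y(\tau_j)$ ensures $\|x(\cdot)-y(\cdot)\|_\infty\le\varepsilon+K\|x_0-y_0\|$ when the diameter $\delta$ of the partition is small. His proof gives $\varepsilon=O(\delta^{\alpha/2}+\omega(\delta)^{1/2})$, where $\omega$ is the modulus of continuity of the right-hand side in time.

The procedure was later adapted to guides of a retarded type [7] and used to prove the existence of the game value [8]. Optimal positional strategies were constructed for fractional order systems in [9] and for Volterra equations in [10]. These works establish convergence as $\delta\to0$. To our knowledge, the best attainable accuracy of mutual aiming has not been determined.

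This accuracy is the subject of the present paper. Under the assumptions of [6], we construct a procedure that, for every $\varepsilon>0$ and all small $\delta$, guarantees (Theorem 4.1)
$$
\|x(\cdot)-y(\cdot)\|_\infty\le E_\alpha(\lambda_gT^\alpha)\|x_0-y_0\|+C\omega(\delta)+
\begin{cases}
(C_\alpha M+\varepsilon)(\delta\ln(T/\delta))^\alpha,&\alpha<1/2,\\
C\delta^{1/2}\ln(T/\delta),&\alpha=1/2,\\
C\delta^{1/2},&\alpha>1/2.
\end{cases}
$$
Here $\lambda_g$ is a Lipschitz constant of the right-hand side, $M$ bounds the discrepancy between the right-hand sides under extremal controls, and $C_\alpha$ is the explicit number (1.2). Unlike the procedure of [6], ours uses the histories of the motions, as do the strategies in [10].

In the worst case over the admissible systems, neither the three orders nor the number $C_\alpha$ can be improved by a deterministic procedure with piecewise constant controls (Theorem 5.1). The order $\delta^{\alpha/2}$ is exact for the procedure of [6] (Theorem 5.2), so a change of the procedure is necessary.

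Several of our tools are known. The half-space condition in Sect. 2 is that of Blackwell [1]. Exponential potentials are standard in sequential prediction [2], and the function $\cosh\|\cdot\|$ comes from the martingale inequalities of Pinelis [14]; see [15] for the link between these subjects. The device of adding a discounted potential of a small initial weight to a given strategy is due to Kapralov and Panigrahy [11] (see also [3]). The integral $I^{1-\alpha}(x(\cdot)-x_0)$ and predictions of the future state are used in [7, 8] and [10], respectively. Our example is a fractional version of the balancing game of Spencer [17] and Kohn and Serfaty [12], and $C_\alpha$ arises from a large deviation calculation of the Erdős–Rényi type [5]. The main new steps are Lemma 2.2, which couples two Lyapunov functions through a bounded auxiliary vector, and the matching Lemma 5.1.

Sect. 1 collects preliminary facts. An auxiliary discrete problem is solved in Sect. 2. The system and the guide are described in Sect. 3, and the aiming procedure is justified in Sect. 4. The lower bounds are proved in Sect. 5, and Sect. 6 contains concluding remarks.

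## 1. Notations, Definitions and Preliminary Results

Fix $\alpha\in(0,1)$, $T>0$ and $n\in\mathbb N$. The space $\mathbb R^n$ carries the Euclidean scalar product and norm, $B(r)$ is its closed ball of radius $r$ about the origin, and $\|\cdot\|_\infty$ is the essential supremum norm. The letter $C$ denotes positive constants that may change from line to line.

### 1.1. Fractional Order Integral and Derivative

Put $\kappa(r)=r^{\alpha-1}/\Gamma(\alpha)$ for $r>0$. This function is decreasing and convex, and $\kappa(r)\le r^{\alpha-1}$. The Riemann–Liouville integral and the Caputo derivative are
$$
(I^\alpha\varphi)(t)=\int_0^t\kappa(t-r)\varphi(r)\,dr,\qquad
({}^CD^\alpha x)(t)=\frac d{dt}\big(I^{1-\alpha}(x(\cdot)-x(0))\big)(t).
$$
We need the following facts (see [16, §§ 2, 3] and [4, Lemma 6.19]), where $\varphi(\cdot)$ is measurable and bounded.

- **(A.1)** $\|(I^\alpha\varphi)(t)-(I^\alpha\varphi)(\tau)\|\le2\|\varphi(\cdot)\|_\infty|t-\tau|^\alpha/\Gamma(1+\alpha)$.
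- **(A.2)** If $x=x_0+I^\alpha\varphi$, then $(I^{1-\alpha}(x(\cdot)-x_0))(t)=\int_0^t\varphi(r)\,dr$.
- **(A.3)** Let $A,\lambda\ge0$. If a continuous function $\chi\ge0$ satisfies $\chi\le A+\lambda I^\alpha\chi$ on $[0,T]$, then $\chi\le AE_\alpha(\lambda T^\alpha)$, where $E_\alpha$ is the Mittag-Leffler function.

### 1.2. The Constant $C_\alpha$

Let $\alpha<1/2$. Since $\ln\cosh a\le\min\{a,a^2\}$ for $a\ge0$, the number
$$
J_\alpha=\int_0^\infty\ln\cosh(r^{\alpha-1})\,dr\tag{1.1}
$$
is finite. Let us define
$$
C_\alpha=\frac1{\Gamma(\alpha)}\Big(\frac{J_\alpha}{1-\alpha}\Big)^{1-\alpha}.\tag{1.2}
$$

**Proposition 1.1.** *Let $\alpha<1/2$, $\Lambda>0$ and $\theta=\Lambda^{1-\alpha}/C_\alpha$. Then*
$$
\int_0^\infty\ln\cosh(\theta\kappa(r))\,dr=(1-\alpha)\Lambda,\qquad
\int_0^\infty\theta\kappa(r)\tanh(\theta\kappa(r))\,dr=\Lambda .
$$

*Proof.* We have $\theta\kappa(r)=(r/b)^{\alpha-1}$ with $b=(1-\alpha)\Lambda/J_\alpha$. Hence, the first integral equals $bJ_\alpha$. Integrating it by parts and using $r\kappa'(r)=(\alpha-1)\kappa(r)$, we obtain the second equality. The boundary terms vanish because $0<\alpha<1/2$. $\Box$

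## 2. Lyapunov Functions in an Auxiliary Discrete Problem

In this section, the constants $C$ and the terms $o(1)$, $N\to\infty$, depend only on $\alpha$.

### 2.1. Statement of the Problem

Let $N\ge3$ be a real number, $0=t_1<\dots<t_{k+1}=N$ and $h_j=t_{j+1}-t_j\le1$. An *aiming rule* assigns a vector $p_j\in\mathbb R^n$ to previously realized vectors $\zeta_1,\dots,\zeta_{j-1}$, $j\in\overline{1,k}$. The next vector $\zeta_j$ may then be any element of the convex compact set
$$
Z_j=\{\zeta\in\mathbb R^n:\ \|\zeta\|\le h_j,\ \langle p_j,\zeta\rangle\le0\}.\tag{2.1}
$$
Sequences obtained in this way are called admissible.

Put $\mathcal I=\{1,\dots,\lfloor N\rfloor\}$. For $i\in\{0\}\cup\mathcal I$, define
$$
\kappa^i_j=\begin{cases}\kappa(i+1-t_j),&t_{j+1}\le i,\\0,&t_{j+1}>i,\end{cases}
\qquad w_i=\sum_{j=1}^k\kappa_j^i\zeta_j .
$$
The goal is to keep all the vectors $w_i$ small.

Note that $w_0=0$ and $0\le\kappa_j^i\le1$. If $t_{j+1}\le i$, then $\kappa^i_j\le\kappa(i+1-r)$ for $r\in[t_j,t_{j+1}]$. Hence, for any nondecreasing function $F$ with $F(0)=0$,
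$$
\sum_jh_jF(\kappa_j^i)\le\int_1^{N+1}F(\kappa(r))\,dr.\tag{2.2}
$$

**Proposition 2.1.** *Let $\varphi:[0,N]\to\mathbb R^n$ be measurable and bounded, and let $\int_{t_j}^{t_{j+1}}\varphi(r)\,dr=\zeta_j$ for all $j$. Then $\|(I^\alpha\varphi)(t)-w_{\lfloor t\rfloor}\|\le C\|\varphi(\cdot)\|_\infty$ for $t\in[0,N]$.*

*Proof.* By (A.1), it suffices to consider an integer $t=i$. If $t_{j+1}\le i$ and $r\in[t_j,t_{j+1})$, then
$$
0\le\kappa(i-r)-\kappa_j^i\le\kappa(i-r)-\kappa(i-r+2).
$$
The integral of the right-hand side over $[0,i]$ does not exceed $\int_0^2\kappa(r)\,dr$. The part of $[0,i]$ not covered by these steps has length less than one. It contributes at most $\|\varphi(\cdot)\|_\infty\int_0^1\kappa(r)\,dr$. $\Box$

### 2.2. A Convex Lyapunov Function

Put $V(w)=\cosh\|w\|$, $w\in\mathbb R^n$. This function is smooth and convex, and it satisfies $\|\nabla V(w)\|\le V(w)$ and $V(w)\ge e^{\|w\|}/2$.

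**Proposition 2.2.** *If $c>0$ and $\|\eta\|\le c$, then*
$$
V(w+\eta)\le V(w)\cosh c+\frac{\sinh c}c\langle\nabla V(w),\eta\rangle.\tag{2.3}
$$
*If, in addition, $c\le1/2$, then*
$$
e^{-c^2}V(w+\eta)\le V(w)+\langle\nabla V(w),\eta\rangle.\tag{2.4}
$$

*Proof.* For $w=0$, inequality (2.3) is clear. Otherwise, put $\sigma=\langle w,\eta\rangle/(c\|w\|)\in[-1,1]$. Then
$$
\|w+\eta\|^2\le\tfrac{1+\sigma}2(\|w\|+c)^2+\tfrac{1-\sigma}2(\|w\|-c)^2 .
$$
The function $a\mapsto\cosh\sqrt a$ is increasing and convex, as its power series shows. Therefore, $V(w+\eta)\le\cosh\|w\|\cosh c+\sigma\sinh\|w\|\sinh c$, which is (2.3).

Next, write $\langle\nabla V(w),\eta\rangle=\sigma'cV(w)$ with $|\sigma'|\le1$. By (2.3), inequality (2.4) follows from
$$
e^{-c^2}(\cosh c+\sigma'\sinh c)\le1+\sigma'c.
$$
Both sides are affine in $\sigma'$. For $\sigma'=\pm1$, this is the elementary inequality $e^{a-a^2}\le1+a$, $|a|\le1/2$. $\Box$

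Consider a finite family of real sequences $a=(a_j)_{j=1}^k$ with $|a_j|\le1/2$. Let them have weights $\pi_a>0$ with $\sum_a\pi_a\le1$, and put $a_{k+1}=0$. Given vectors $\eta_1,\dots,\eta_{j-1}$, define the smooth convex function
$$
\Psi_j(\eta)=\sum_a\pi_a\exp\Big(-\sum_{l<j}a_l^2h_l\Big)V\Big(\sum_{l<j}a_l\eta_l+a_j\eta\Big),\qquad j\in\overline{1,k+1}.\tag{2.5}
$$
It has the following properties.

- **(B.1)** $\Psi_1(0)\le1$.
- **(B.2)** If $\eta_j=\eta'+\eta''$, where $\|\eta''\|\le h_j$ and $\langle\nabla\Psi_j(\eta'),\eta''\rangle\le0$, then $\Psi_{j+1}(0)\le\Psi_j(\eta')$.
- **(B.3)** If $\Psi_{k+1}(0)\le2$, then $\|\sum_ja_j\eta_j\|\le\ln(4/\pi_a)+\sum_ja_j^2h_j$ for every $a$.

Properties (B.1) and (B.3) are immediate. To obtain (B.2), apply (2.4) with $c=|a_j|h_j$ to every term with $a_j\ne0$, and use $h_j^2\le h_j$. This gives $\Psi_{j+1}(0)\le\Psi_j(\eta')+\langle\nabla\Psi_j(\eta'),\eta''\rangle$.

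### 2.3. The Case $\alpha\ge1/2$

**Lemma 2.1.** *Let $\alpha\ge1/2$. There is an aiming rule such that, for every admissible sequence and every $i\in\mathcal I$,*
$$
\|w_i\|\le C\ln N\quad\text{if }\alpha=1/2,\qquad\|w_i\|\le CN^{\alpha-1/2}\quad\text{if }\alpha>1/2 .
$$

*Proof.* Take $\eta_j=\zeta_j$ and $p_j=\nabla\Psi_j(0)$. By (B.1) and by (B.2) with $\eta'=0$, we have $\Psi_{k+1}(0)\le1$. Thus, (B.3) applies, and it remains to choose the family in (2.5).

For $\alpha=1/2$, take the sequences $\kappa^i/2$, $i\in\mathcal I$, with the weights $1/N$. By (2.2), $\sum_jh_j(\kappa_j^i)^2\le\ln(N+1)$, and the claim follows.

For $\alpha>1/2$, we use dyadic chaining. For each $L\in\{1,2,4,\dots\}$ with $L\le N$ and each $i\in\mathcal I$ divisible by $L$, take
$$
a=\tfrac12L^{1/2-\alpha}(\kappa^i-\kappa^{i-L}),\qquad\pi_a=L^2/(2N^2).
$$
Then $|a_j|\le1/2$, and the total weight is at most $\sum_LL/(2N)\le1$.

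If $t_{j+1}\le i-L$ and $r\in[t_j,t_{j+1}]$, then the convexity of $\kappa$ gives
$$
|\kappa_j^i-\kappa_j^{i-L}|\le\kappa(i-L+1-r)-\kappa(i+1-r).
$$
The steps with $i-L<t_{j+1}\le i$ lie in $[i-L-1,i]$. Consequently,
$$
\sum_jh_j(\kappa_j^i-\kappa_j^{i-L})^2\le\int_0^\infty(\kappa(r)-\kappa(r+L))^2dr+\int_0^{L+2}\kappa(r)^2dr\le CL^{2\alpha-1}.
$$
Now (B.3) yields $\|w_i-w_{i-L}\|\le CL^{\alpha-1/2}(1+\ln(N/L))$. Removing the binary digits of $i$ one by one, starting from the lowest, we represent $w_i$ as a sum of such differences with distinct $L$. The sum of the bounds over all $L$ is at most $CN^{\alpha-1/2}$. $\Box$

### 2.4. The Case $\alpha<1/2$

Weights of the size $1/N$ produce the term $\ln N$ in (B.3). To reach the best constant, we must reduce this term to $\alpha\ln N$. We therefore treat the recent and the remote past by two different Lyapunov functions.

**Lemma 2.2.** *Let $\alpha<1/2$ and let $N$ be sufficiently large. There is an aiming rule such that, for every admissible sequence,*
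$$
\max_{i\in\mathcal I}\|w_i\|\le(C_\alpha+o(1))(\ln N)^\alpha,\qquad
\Big(\frac1N\sum_{i\in\mathcal I}\|w_i\|^{2/\alpha}\Big)^{\alpha/2}\le C(\ln N)^{\alpha/2}.\tag{2.6}
$$

*Proof.* Put
$$
\Lambda=\ln N,\quad\theta=\Lambda^{1-\alpha}/C_\alpha,\quad\ell=\Lambda^{1+\alpha/4},\quad D=\Lambda^{\alpha/2},\quad\beta=N^{-\alpha}.
$$
Let $N$ be so large that $\ell\ge4\Lambda$ and $5\beta\le1$. Note that $D\ge1$. Write $\kappa_j^i=\mu_j^i+\nu_j^i$, where $\mu_j^i=\kappa_j^i$ if $t_j\ge i-\ell$ and $\mu_j^i=0$ otherwise.

*Step 1. The recent past.* Define
$$
c_j^i=\theta\mu_j^ih_j,\quad S_j^i=\theta\sum_{l<j}\mu_l^i\zeta_l,\quad G_j^i=\prod_{l<j}\cosh c_l^i,\quad\gamma_j^i=\beta e^{-|t_j+\ell-i|/D},
$$
$$
\Phi_j=\sum_{i\in\mathcal I}\gamma_j^i\frac{V(S_j^i)}{G_j^i},\qquad
q_j=\sum_{i\in\mathcal I}\gamma_{j+1}^i\frac{\tanh c_j^i}{h_jG_j^i}\nabla V(S_j^i).
$$
The vector $q_j$ depends only on $\zeta_1,\dots,\zeta_{j-1}$. By (2.3),
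$$
\Phi_{j+1}\le\sum_i\gamma_{j+1}^i\frac{V(S_j^i)}{G_j^i}+\langle q_j,\zeta_j\rangle .
$$
If $i\le t_j+\ell$, then $\gamma_{j+1}^i=e^{-h_j/D}\gamma_j^i$. If $i>t_j+\ell$, then $V(S_j^i)=G_j^i=1$ and
$$
\gamma_{j+1}^i\le e^{-h_j/D}\gamma_j^i+2\sinh(h_j/D)\gamma_j^i .
$$
For $a\in[0,1]$, we have $1-e^{-a}\ge a/2$ and $2\sinh a\le5a/2$. The first inequality shows that the sum of $\gamma_j^i$ over $i>t_j+\ell$ is at most $2\beta D$, and that $\Phi_1\le4\beta D$. Hence,
$$
\Phi_1\le4D,\qquad\Phi_{j+1}\le e^{-h_j/D}\Phi_j+\langle q_j,\zeta_j\rangle+5\beta h_j.\tag{2.7}
$$

*Step 2. The remote past.* Put $\vartheta=\Lambda^{1/2}\ell^{1/2-\alpha}$. In (2.5), take the sequences $\kappa^i/2$ and $\vartheta\nu^i$, $i\in\mathcal I$, each with the weight $1/(2N)$. This is allowed, since $\vartheta\nu_j^i\le\vartheta\ell^{\alpha-1}=(\Lambda/\ell)^{1/2}\le1/2$. Arguing as for (2.2), we get
$$
\sum_jh_j(\kappa_j^i)^2\le C,\qquad\sum_jh_j(\vartheta\nu_j^i)^2\le\vartheta^2\int_\ell^\infty\kappa(r)^2dr\le C\Lambda.\tag{2.8}
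$$

*Step 3. The aiming rule.* We construct the vectors $\eta_j$ in (2.5) together with auxiliary vectors $d_j$, starting from $d_1=0$. We maintain the inequality
$$
\Psi_j(0)\le1+t_j/N,\tag{2.9}
$$
which holds for $j=1$ by (B.1).

Let $\eta_j'$ be the projection of $d_j$ onto the closed convex set $\{\eta:\Psi_j(\eta)\le1+t_{j+1}/N\}$. By (2.9), the origin satisfies this constraint strictly. Hence, $r_j=\|d_j-\eta_j'\|\le\|d_j\|$, and, by the Lagrange multiplier rule, $d_j-\eta_j'$ is a nonnegative multiple of $\nabla\Psi_j(\eta_j')$. Let $e_j$ be the unit vector in the direction of this gradient, or a fixed unit vector if the gradient vanishes. In both cases, $d_j-\eta_j'=r_je_j$. The aiming rule is
$$
p_j=e_j+q_j.\tag{2.10}
$$

After $\zeta_j\in Z_j$ is realized, put $\sigma_j=\langle e_j,\zeta_j\rangle$ and
$$
\eta_j''=\zeta_j-\sigma_je_j+\min\{r_j+\sigma_j,0\}e_j,\qquad\eta_j=\eta_j'+\eta_j'',
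$$
$$
d_{j+1}=\max\{r_j+\sigma_j-5\beta h_j,0\}e_j .
$$
The vectors $\eta_j''$ and $\zeta_j$ have the same component orthogonal to $e_j$, and $-|\sigma_j|\le\langle e_j,\eta_j''\rangle\le0$. So $\|\eta_j''\|\le h_j$, and (B.2) gives (2.9) for $j+1$. In particular, $\Psi_{k+1}(0)\le2$.

Moreover, $\eta_j=d_j+\zeta_j-\max\{r_j+\sigma_j,0\}e_j$. Therefore,
$$
\zeta_j-\eta_j=d_{j+1}-d_j+\varrho_j,\qquad\|\varrho_j\|\le5\beta h_j.\tag{2.11}
$$

*Step 4. Bounds for $\Phi_j$ and $d_j$.* By (2.1) and (2.10), $\langle q_j,\zeta_j\rangle\le-\sigma_j$. Thus, (2.7) gives
$$
\Phi_{j+1}\le e^{-h_j/D}\Phi_j-\sigma_j+5\beta h_j.\tag{2.12}
$$
The right-hand side is at most $(1-h_j/(2D))\Phi_j+2h_j$. By induction, $\Phi_j\le4D$ for all $j$.

If $d_{j+1}\ne0$, then $\|d_{j+1}\|=r_j+\sigma_j-5\beta h_j$, and (2.12) yields
$$
\|d_{j+1}\|+\Phi_{j+1}\le r_j+\Phi_j\le\|d_j\|+\Phi_j .
$$
If $d_{j+1}=0$, the left-hand side is at most $4D$. A second induction gives
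$$
\|d_j\|+\Phi_j\le4D,\qquad j\in\overline{1,k+1}.\tag{2.13}
$$

*Step 5. Proof of (2.6).* Fix $i\in\mathcal I$, and let $j$ be the first index with $t_j\ge i$. Then $S_j^i=\theta\sum_{l=1}^k\mu_l^i\zeta_l$ and $\gamma_j^i\ge\beta e^{-(\ell+1)/D}$. By convexity, $\ln\cosh(ha)\le h\ln\cosh a$ for $h\in[0,1]$. Hence, (2.2) and Proposition 1.1 imply $\ln G_j^i\le(1-\alpha)\Lambda$. Since $\Phi_j\le4D$, we obtain
$$
\|S_j^i\|\le\ln(8D)+\alpha\Lambda+\frac{\ell+1}D+(1-\alpha)\Lambda=(1+o(1))\Lambda .
$$
Division by $\theta$ gives
$$
\Big\|\sum_l\mu_l^i\zeta_l\Big\|\le(C_\alpha+o(1))\Lambda^\alpha.\tag{2.14}
$$

Now let $a$ be either $\kappa^i$ or $\nu^i$. This sequence lies in $[0,1]$, is nondecreasing up to some index, and vanishes after it. Summation by parts, (2.11), (2.13) and (2.2) give
$$
\Big\|\sum_ja_j(\zeta_j-\eta_j)\Big\|\le8D+5\beta\int_1^{N+1}\kappa(r)\,dr\le CD.\tag{2.15}
$$
From (B.3), (2.8) and (2.15), we get
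$$
\Big\|\sum_j\nu_j^i\zeta_j\Big\|\le\frac{C\Lambda}\vartheta+CD=C\Lambda^\alpha(\Lambda/\ell)^{1/2-\alpha}+C\Lambda^{\alpha/2}=o(\Lambda^\alpha).
$$
Together with (2.14), this proves the first inequality in (2.6).

Finally, $\Psi_{k+1}(0)\le2$ and (2.8) imply
$$
\frac1N\sum_{i\in\mathcal I}\cosh\Big(\frac12\Big\|\sum_j\kappa_j^i\eta_j\Big\|\Big)\le C.
$$
Since $b^{2/\alpha}\le C\cosh(b/2)$ for $b\ge0$, the second inequality in (2.6) follows from (2.15) and Minkowski's inequality. $\Box$

## 3. Conflict-Controlled System and Guide

Let $P$ and $Q$ be nonempty compact subsets of Euclidean spaces. On $[0,T]$, consider the system
$$
({}^CD^\alpha x)(t)=g(t,x(t),u(t),v(t)),\qquad x(0)=x_0,\tag{3.1}
$$
and the guide
$$
({}^CD^\alpha y)(t)=g(t,y(t),\tilde u(t),\tilde v(t)),\qquad y(0)=y_0.\tag{3.2}
$$
The realizations $u(\cdot),\tilde u(\cdot)$ and $v(\cdot),\tilde v(\cdot)$ are measurable functions with values in $P$ and $Q$, respectively. The assumptions on $g:[0,T]\times\mathbb R^n\times P\times Q\to\mathbb R^n$ are those of [6]:

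- **(g.1)** $g$ is continuous.
- **(g.2)** On each ball $B(r)$, $g$ is Lipschitz continuous in $x$, uniformly in $t,u,v$.
- **(g.3)** $\|g(t,x,u,v)\|\le c_g(1+\|x\|)$ for some $c_g>0$.
- **(g.4)** $\min_{u\in P}\max_{v\in Q}\langle p,g(t,x,u,v)\rangle=\max_{v\in Q}\min_{u\in P}\langle p,g(t,x,u,v)\rangle$ for all $t,x,p$.

A motion of (3.1) is a function $x=x_0+I^\alpha\varphi$, with $\varphi(\cdot)$ measurable and bounded, that satisfies the equation almost everywhere. Motions of (3.2) are defined in the same way.

**Proposition 3.1** ([6, Proposition 4.1]). *Any initial value and any pair of realizations generate a unique motion. For every $R_0>0$, there are $R,H>0$, depending only on $\alpha,T,c_g,R_0$, such that all motions starting in $B(R_0)$ satisfy $\|x(t)\|\le R$ and $\|x(t)-x(\tau)\|\le H|t-\tau|^\alpha$ for $t,\tau\in[0,T]$.*

Fix $R_0$, and let $\lambda_g$ be a Lipschitz constant from (g.2) for $B(R)$. Put
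$$
\omega(\delta)=\max\big\{\|g(t,x,u,v)-g(\tau,x,u,v)\|:\ |t-\tau|\le\delta,\ x\in B(R),\ u\in P,\ v\in Q\big\}.
$$
For $t\in[0,T]$, $x\in B(R)$ and $p\in\mathbb R^n$, fix arbitrary selections
$$
u^\circ(t,x,p)\in\operatorname*{argmin}_{u\in P}\max_{v\in Q}\langle p,g(t,x,u,v)\rangle,\qquad
v^\circ(t,x,p)\in\operatorname*{argmax}_{v\in Q}\min_{u\in P}\langle p,g(t,x,u,v)\rangle .
$$
Let $M>0$ be an upper bound for the norms of all vectors
$$
\xi=g(t,x,u^\circ(t,x,p),v)-g(t,x,\tilde u,v^\circ(t,x,p)),\qquad v\in Q,\ \tilde u\in P.
$$
For example, $M=2c_g(1+R)$ is suitable. By (g.4), each such vector satisfies
$$
\langle p,\xi\rangle\le0,\qquad\|\xi\|\le M.\tag{3.3}
$$

## 4. Mutual Aiming Procedure

Let $\delta>0$ be small, and let $\Delta$ be a partition $0=\tau_1<\dots<\tau_{k+1}=T$ with $\operatorname{diam}(\Delta)=\max_j(\tau_{j+1}-\tau_j)\le\delta$. Put $N=T/\delta$ and $t_j=\tau_j/\delta$. Take the aiming rule from Lemma 2.1 or Lemma 2.2, according to the value of $\alpha$. Denote
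$$
s(t)=x(t)-y(t),\qquad z(t)=\big(I^{1-\alpha}(s(\cdot)-s(0))\big)(t).
$$

At the time $\tau_j$, the rule produces $p_j$ from $\zeta_1,\dots,\zeta_{j-1}$, and we set
$$
u(t)=u^\circ(\tau_j,x(\tau_j),p_j),\qquad\tilde v(t)=v^\circ(\tau_j,x(\tau_j),p_j),\qquad t\in[\tau_j,\tau_{j+1}).\tag{4.1}
$$
At the time $\tau_{j+1}$, we compute
$$
\bar\zeta_j=\frac{z(\tau_{j+1})-z(\tau_j)}{M\delta},\qquad\zeta_j=\operatorname*{argmin}_{\zeta\in Z_j}\|\zeta-\bar\zeta_j\|.\tag{4.2}
$$
The sequence $\zeta_j$ is admissible by construction. The procedure uses only the realized motions. It does not require observation of $v(\cdot)$ or $\tilde u(\cdot)$.

**Theorem 4.1.** *Let conditions (g.1)–(g.4) hold, and let $R_0>0$. There is $C>0$, depending only on $\alpha,T,R_0,c_g,\lambda_g,M$, with the following property. For every $\varepsilon>0$, there is $\delta_0>0$ such that, for any $\delta\in(0,\delta_0]$, any partition with $\operatorname{diam}(\Delta)\le\delta$, any $x_0,y_0\in B(R_0)$ and any realizations $v(\cdot),\tilde u(\cdot)$, procedure (4.1), (4.2) ensures*
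$$
\|x(\cdot)-y(\cdot)\|_\infty\le E_\alpha(\lambda_gT^\alpha)\|x_0-y_0\|+C\omega(\delta)+\rho(\delta),\tag{4.3}
$$
*where*
$$
\rho(\delta)=\begin{cases}
(C_\alpha M+\varepsilon)(\delta\ln(T/\delta))^\alpha,&\alpha<1/2,\\
C\delta^{1/2}\ln(T/\delta),&\alpha=1/2,\\
C\delta^{1/2},&\alpha>1/2.
\end{cases}
$$

*Proof.* Let $f(t)$ be the difference of the right-hand sides of (3.1) and (3.2) along the motions. Then $s=s(0)+I^\alpha f$ and $\|f(\cdot)\|_\infty\le2c_g(1+R)$. By (A.2),
$$
M\delta\bar\zeta_j=\int_{\tau_j}^{\tau_{j+1}}f(t)\,dt.
$$

For $t\in[\tau_j,\tau_{j+1})$, put
$$
\xi(t)=g(\tau_j,x(\tau_j),u(t),v(t))-g(\tau_j,x(\tau_j),\tilde u(t),\tilde v(t)).
$$
By (4.1) and (3.3), the vector $(M\delta)^{-1}\int_{\tau_j}^{\tau_{j+1}}\xi(t)\,dt$ belongs to $Z_j$. By Proposition 3.1 and the definitions of $\lambda_g$ and $\omega$,
$$
\|f(t)-\xi(t)\|\le\lambda_g\|s(t)\|+2\lambda_gH\delta^\alpha+2\omega(\delta).
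$$

Define $\psi(t)=M(\bar\zeta_j-\zeta_j)/h_j$ for $t\in[\tau_j,\tau_{j+1})$. Since $\zeta_j$ is the point of $Z_j$ nearest to $\bar\zeta_j$, the norm $\|\psi(t)\|$ does not exceed the mean value of $\|f-\xi\|$ over the step. Within a step, $\|s(\cdot)\|$ changes by at most $2H\delta^\alpha$. Hence,
$$
\|\psi(t)\|\le\lambda_g\|s(t)\|+4\lambda_gH\delta^\alpha+2\omega(\delta).\tag{4.4}
$$
Since $0\in Z_j$, we also have $\|\psi(\cdot)\|_\infty\le\|f(\cdot)\|_\infty$.

The function $\varphi(r)=(f(\delta r)-\psi(\delta r))/M$, $r\in[0,N]$, has the integral $\zeta_j$ over $[t_j,t_{j+1}]$. Moreover, $(I^\alpha(f-\psi))(t)=M\delta^\alpha(I^\alpha\varphi)(t/\delta)$. Thus, Proposition 2.1 gives
$$
\|(I^\alpha(f-\psi))(t)\|\le m(t)+C\delta^\alpha,\qquad m(t)=M\delta^\alpha\|w_{\lfloor t/\delta\rfloor}\|.
$$
Combining this with (4.4), we obtain $\|s(t)\|\le m(t)+\chi(t)$, where
$$
\chi(t)=A+\lambda_g(I^\alpha\|s(\cdot)\|)(t),\qquad A=\|x_0-y_0\|+C(\delta^\alpha+\omega(\delta)).
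$$
The function $\chi$ is continuous and satisfies $\chi\le A+\lambda_g\|I^\alpha m\|_\infty+\lambda_gI^\alpha\chi$. By (A.3),
$$
\|s(\cdot)\|_\infty\le\|m(\cdot)\|_\infty+E_\alpha(\lambda_gT^\alpha)\big(A+\lambda_g\|I^\alpha m\|_\infty\big).\tag{4.5}
$$

If $\alpha\ge1/2$, then (4.3) follows from (4.5), Lemma 2.1 and the inequality $\|I^\alpha m\|_\infty\le C\|m(\cdot)\|_\infty$.

Let $\alpha<1/2$. The first inequality in (2.6) gives $\|m(\cdot)\|_\infty\le(C_\alpha+o(1))M(\delta\ln N)^\alpha$. The kernel $\kappa$ belongs to $L^{2/(2-\alpha)}(0,T)$. Therefore, Hölder's inequality and the second inequality in (2.6) give
$$
\|I^\alpha m\|_\infty\le C\Big(\int_0^Tm(t)^{2/\alpha}dt\Big)^{\alpha/2}\le C\delta^\alpha(\ln N)^{\alpha/2}.
$$
This term and the term $C\delta^\alpha$ in $A$ are $o((\delta\ln N)^\alpha)$. Hence, (4.5) implies (4.3) for all small $\delta$. $\Box$

Since $\omega(\delta)\to0$ as $\delta\to0$, the new procedure satisfies the conclusion of [6, Theorem 5.1]. If $g$ is Hölder continuous in $t$ with the exponent $\min\{\alpha,1/2\}$, then the term $C\omega(\delta)$ is absorbed by $\rho(\delta)$. For $\alpha<1/2$, the leading coefficient $C_\alpha M$ involves neither the dimension nor the Lipschitz constant.

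## 5. Example

Let $n=2$ and
$$
g(t,x,u,v)=vu,\qquad P=\{u\in\mathbb R^2:\|u\|=1\},\qquad Q=[-1,1],\qquad x_0=y_0=0.\tag{5.1}
$$
Both sides of (g.4) vanish, so (g.1)–(g.4) hold. We have $\omega\equiv0$, and we may take $v^\circ\equiv0$ and $M=1$. Consider the uniform partition with the step $\delta=T/N$, where $N\ge2$ is an integer.

By a *procedure*, we now mean any deterministic way of choosing constant values $u_j\in P$ and $\tilde v_j\in Q$ on $[\tau_j,\tau_{j+1})$ from everything realized up to $\tau_j$. This includes the past values of $v(\cdot)$ and $\tilde u(\cdot)$. The *error* of a procedure is the supremum of $\|x(\cdot)-y(\cdot)\|_\infty$ over all $v(\cdot)$ and $\tilde u(\cdot)$. Let $\mathcal E_N$ be the infimum of the errors of all procedures.

Fix a procedure and write its error as $\mathcal R\delta^\alpha$. Given $u_j$, $\tilde v_j$ and $\phi\in\{-1,0,1\}$, choose $\varsigma=\pm1$ with $\varsigma\phi\tilde v_j\le0$. Then $\tilde u=\varsigma u_j\in P$ and $v=\phi+\varsigma\tilde v_j\in Q$ give $vu_j-\tilde v_j\tilde u=\phi u_j$.

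Let $(a_j,b_j)$ be one of the vectors $\pm u_j$ with $b_j\ge0$. By the above, every sequence $\phi_1,\dots,\phi_N\in\{-1,0,1\}$ determines realizations for which ${}^CD^\alpha s=\phi_j(a_j,b_j)$ on the $j$-th step. Here $(a_j,b_j)$ depends only on $\phi_1,\dots,\phi_{j-1}$. Put $c_m=\int_{m-1}^m\kappa(r)\,dr$. Then
$$
s^j:=\delta^{-\alpha}s(j\delta)=\sum_{l=1}^jc_{j+1-l}\,\phi_l(a_l,b_l),\qquad\|s^j\|\le\mathcal R.\tag{5.2}
$$
In particular, $\mathcal R\ge c_1=1/\Gamma(1+\alpha)\ge1$. Applying (A.2) to the first coordinate of $s(\cdot)$, we find that every sequence satisfies
$$
\sum_{j=1}^N\phi_ja_j\le\frac{\mathcal RN^{1-\alpha}}{\Gamma(2-\alpha)}<2\mathcal RN^{1-\alpha}.\tag{5.3}
$$

### 5.1. Arbitrary Procedures

Let $\epsilon_1,\epsilon_2,\dots$ be independent symmetric random signs, and let $X_L=\sum_{m=1}^Lc_m\epsilon_m$.

**Lemma 5.1.** *For every procedure and every integer $L\in[1,N]$,*
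$$
\mathbb P(X_L>\mathcal R+2)\le4\mathcal RL^2N^{-\alpha}.
$$

*Proof.* Put $Y_0=4\mathcal RLN^{-\alpha}$. We claim that there are an integer $j\in[0,N-L]$ and values $\phi_1,\dots,\phi_j$ such that every continuation satisfies
$$
\sum_{l=1}^L\phi_{j+l}a_{j+l}\le Y_0.\tag{5.4}
$$
Otherwise, we could gain more than $Y_0$ on each of $\lfloor N/L\rfloor\ge N/(2L)$ successive blocks of length $L$, and then continue by zeros. This would contradict (5.3). Since zero values are allowed, all partial sums in (5.4) obey the same bound.

Now let $\phi_{j+1},\dots,\phi_{j+L}$ be independent symmetric signs. Then
$$
Y_m=Y_0-\sum_{l=1}^m\phi_{j+l}a_{j+l},\qquad m\in\overline{0,L},
$$
is a nonnegative martingale. Since both signs may occur at each step, $|a_{j+m+1}|\le Y_m$ for $m<L$. By the maximal inequality, outside an event of probability at most $LY_0$, we have $|a_{j+l}|\le1/L$ for all $l\in\overline{1,L}$. In this case, $0\le1-b_{j+l}\le a_{j+l}^2\le1/L$.

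Note that $\sum_{m\le L}c_m=L^\alpha/\Gamma(1+\alpha)\le2L$. So, outside the above event, the second coordinate of $s^{j+L}$ differs by at most $2$ from $W+X$. Here $W$ is the nonrandom contribution of the first $j$ steps, and $X=\sum_{l=1}^Lc_{L+1-l}\phi_{j+l}$ is distributed as $X_L$. By (5.2) and the symmetry of $X$,
$$
\mathbb P(X_L>\mathcal R+2)\le\mathbb P(|W+X|>\mathcal R+2)\le LY_0.\qquad\Box
$$

**Theorem 5.1.** *For system (5.1), the following statements hold.*

*(i) If $\alpha<1/2$, then $\mathcal E_N/(\delta\ln N)^\alpha\to C_\alpha$ as $N\to\infty$.*

*(ii) If $\alpha=1/2$, then $\mathcal E_N/(\delta^{1/2}\ln N)$ lies between two positive constants for all large $N$.*

*(iii) If $\alpha>1/2$, then $\mathcal E_N/\delta^{1/2}$ lies between two positive constants for all large $N$.*

*Proof.* The upper bounds follow from Theorem 4.1. Let us prove the lower bounds.

Let $\alpha>1/2$, and let all $\phi_j$ be independent symmetric signs. The terms in (5.2) are martingale differences. Hence,
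$$
\mathcal R^2\ge\mathbb E\|s^N\|^2=\sum_{m\le N}c_m^2\ge\frac1N\Big(\sum_{m\le N}c_m\Big)^2=\frac{N^{2\alpha-1}}{\Gamma(1+\alpha)^2}.
$$
This proves (iii).

For $\alpha\le1/2$, we use Cramér's change of measure. Given $\theta>0$ and $L\le N$, put
$$
\mu=\sum_{m\le L}c_m\tanh(\theta c_m),\qquad\sigma^2=\sum_{m\le L}c_m^2,\qquad U=\sum_{m\le L}\ln\cosh(\theta c_m).
$$
Under the measure with the density $\exp(\theta X_L-U)$, the signs remain independent, and $X_L$ has the mean $\mu$ and a variance at most $\sigma^2$. By Chebyshev's inequality, the event $|X_L-\mu|\le2\sigma$ has probability at least $3/4$ under this measure. Therefore,
$$
\mathbb P(X_L\ge\mu-2\sigma)\ge\tfrac34\exp(U-\theta\mu-2\theta\sigma).
$$
By Lemma 5.1, every procedure satisfies $\mathcal R\ge\mu-2\sigma-2$ as soon as
$$
\tfrac34\exp(U-\theta\mu-2\theta\sigma)>4\mu L^2N^{-\alpha}.\tag{5.5}
$$

Let $\alpha=1/2$. Take $\theta=1$ and $L=\lfloor N^{1/8}\rfloor$. Since $c_m\sim(\pi m)^{-1/2}$, both $\mu$ and $\sigma^2$ are asymptotic to $(\ln N)/(8\pi)$. The left-hand side of (5.5) is at least $N^{-1/(8\pi)+o(1)}$, and the right-hand side is $N^{-1/4+o(1)}$. So (5.5) holds for large $N$, and (ii) follows.

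Let $\alpha<1/2$ and $\gamma\in(0,1)$. Take
$$
\Lambda=\gamma\ln N,\qquad\theta=\Lambda^{1-\alpha}/C_\alpha,\qquad L=\lceil\Lambda^2\rceil.
$$
Now $\sigma$ is bounded. Let $F(a)$ be either $\ln\cosh a$ or $a\tanh a$. On $[0,\infty)$, this function is increasing and $F(a)\le\min\{a,a^2\}$. We have $\kappa(m)\le c_m$ for $m\ge1$ and $c_m\le\kappa(m-1)$ for $m\ge2$. Consequently,
$$
\Big|\sum_{m\le L}F(\theta c_m)-\int_0^\infty F(\theta\kappa(r))\,dr\Big|\le\theta c_1+\theta^2\int_L^\infty\kappa(r)^2dr=O(\Lambda^{1-\alpha}+\Lambda^{2\alpha})=o(\Lambda).
$$
By Proposition 1.1, $U=(1-\alpha+o(1))\Lambda$ and $\theta\mu=(1+o(1))\Lambda$. The left-hand side of (5.5) is therefore $N^{-\alpha\gamma+o(1)}$, and the right-hand side is $N^{-\alpha+o(1)}$. Thus, for large $N$ and all procedures,
$$
\mathcal R\ge\mu-2\sigma-2=(C_\alpha+o(1))(\gamma\ln N)^\alpha .
$$
Letting $\gamma\to1$, we obtain (i). $\Box$

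Multiplying $g$ by a constant shows that the coefficient $C_\alpha M$ in Theorem 4.1 is the best possible for every $M>0$.

### 5.2. Aiming at the Current Deviation

The procedure of [6] is (4.1) with $p_j=s(\tau_j)$. For system (5.1), the proof in [6] bounds its error by $C\delta^{\alpha/2}$. This order is exact.

**Theorem 5.2.** *For system (5.1), any $\alpha\in(0,1)$, any $N\ge2$ and any choice of the extremal controls, the error of the procedure of [6] is at least $(T\delta)^{\alpha/2}/5$.*

*Proof.* Under this procedure, $u_{j+1}$ minimizes $|\langle s^j,u\rangle|$ over $P$. So $(a_{j+1},b_{j+1})$ is orthogonal to $s^j$. Put $\varkappa=1/(4\mathcal R)\le1/4$. Let us show that, after any history, we can choose $\phi_j$ and $\phi_{j+1}$ so that $\phi_ja_j+\phi_{j+1}a_{j+1}\ge\varkappa$.

If $|a_j|\ge\varkappa$, take $\phi_j=\operatorname{sign}a_j$ and $\phi_{j+1}=0$.

Otherwise, $b_j\ge1/2$. By (5.2), one of the choices $\phi_j=\pm1$ makes the second coordinate of $s^j$ satisfy $|s_2^j|\ge c_1b_j\ge1/2$. By orthogonality,
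$$
|a_{j+1}|=|s_2^j|/\|s^j\|\ge1/(2\mathcal R)=2\varkappa .
$$
It remains to take $\phi_{j+1}=\operatorname{sign}a_{j+1}$.

Repeating this on $\lfloor N/2\rfloor\ge N/3$ pairs of steps and using (5.3), we get $N/(12\mathcal R)\le2\mathcal RN^{1-\alpha}$. Hence, $\mathcal R\ge N^{\alpha/2}/5$. $\Box$

### 5.3. The Remaining Terms of the Estimate

The factor $E_\alpha(\lambda_gT^\alpha)$ in (4.3) cannot be decreased. For $g=\lambda_gx$, every procedure gives $\|x(\cdot)-y(\cdot)\|_\infty=E_\alpha(\lambda_gT^\alpha)\|x_0-y_0\|$.

The term proportional to $\omega(\delta)$ is also necessary, uniformly over the class of systems. Take $n=1$, $P=Q=[-1,1]$, $x_0=y_0=0$, the uniform partition with the step $\delta$, and
$$
g=v(u-\zeta(t)),\qquad\zeta(t)=a\cos(2\pi t/\delta),\qquad a\in(0,1].
$$
Conditions (g.1)–(g.4) hold with constants independent of $a$ and $\delta$, and $\omega(\delta)=2a$. Against any procedure, choose $\tilde u(t)=\zeta(t)$ and $v(t)=\operatorname{sign}(u(t)-\zeta(t))$. Since $u(\cdot)$ is constant on each period of $\zeta(\cdot)$, we obtain
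$$
s(T)\ge\kappa(T)\int_0^T|u(t)-\zeta(t)|\,dt\ge\frac{T\kappa(T)}\pi\,\omega(\delta).
$$

## 6. Conclusion

Under conditions (g.1)–(g.4), the worst-case order of accuracy of mutual aiming with piecewise constant controls has been determined for every $\alpha\in(0,1)$. It changes at $\alpha=1/2$, and it is better than the order $\delta^{\alpha/2}$ of aiming at the current deviation. For $\alpha<1/2$, the leading constant has been found as well.

The optimality is understood over the whole class of systems, and a particular system may admit a smaller error. We have not found the exact constants for $\alpha\ge1/2$. We also do not know whether some procedure that uses only the current states $x(\tau_j)$ and $y(\tau_j)$ can improve the order $\delta^{\alpha/2}$.

## References

1. D. Blackwell, An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* **6** (1956), 1–8.
2. N. Cesa-Bianchi, G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press (2006).
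3. A. Daniely, Y. Mansour, Competitive ratio versus regret minimization: achieving the best of both worlds. arXiv:1904.03602.
4. K. Diethelm, *The Analysis of Fractional Differential Equations*. Springer (2010).
5. P. Erdős, A. Rényi, On a new law of large numbers. *J. Analyse Math.* **23** (1970), 103–111.
6. M.I. Gomoyunov, Fractional derivatives of convex Lyapunov functions and control problems in fractional order systems. *Fract. Calc. Appl. Anal.* **21**, No 5 (2018), 1238–1261; arXiv:1710.07003.
7. M.I. Gomoyunov, Approximation of fractional order conflict-controlled systems. arXiv:1805.10838.
8. M.I. Gomoyunov, Solution to zero-sum differential game with fractional dynamics via approximations. arXiv:1902.02951.
9. M.I. Gomoyunov, Extremal shift to accompanying points in a positional differential game for a fractional-order system. *Trudy Inst. Mat. Mekh. UrO RAN* **25**, No 1 (2019), 11–34.
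10. M.I. Gomoyunov, Zero-sum games for Volterra integral equations and viscosity solutions of path-dependent Hamilton–Jacobi equations. arXiv:2404.10428.
11. M. Kapralov, R. Panigrahy, Prediction strategies without loss. arXiv:1008.3672.
12. R.V. Kohn, S. Serfaty, A deterministic-control-based approach to motion by curvature. *Comm. Pure Appl. Math.* **59** (2006), 344–407.
13. N.N. Krasovskii, A.I. Subbotin, *Game-Theoretical Control Problems*. Springer (1988).
14. I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22** (1994), 1679–1706.
15. A. Rakhlin, K. Sridharan, On equivalence of martingale tail bounds and deterministic regret inequalities. *Proc. Mach. Learn. Res.* **65** (2017), 1704–1722.
16. S.G. Samko, A.A. Kilbas, O.I. Marichev, *Fractional Integrals and Derivatives: Theory and Applications*. Gordon and Breach (1993).
17. J. Spencer, Balancing games. *J. Combin. Theory Ser. B* **23** (1977), 68–74.
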